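# A Fourth Power Law for Finding the Homology of Connected Surfaces of Bounded Curvature from Uniform Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Niyogi, Smale and Weinberger learn the homology of a submanifold from uniform samples, using a condition number that controls both curvature and nearness to self-intersection. We ask what it costs to give up the second control. For connected closed surfaces in $\mathbb R^3$ with principal curvatures bounded by 1 and area at most $V$, about $V^4$ samples are necessary and sufficient, up to a factor $\log V$. With the full condition number the answer is $V\log V$.

For connected hypersurfaces of any dimension $d\ge2$ under the same bounds, the best error probability is $\exp(-\Theta(n/V^4))$ once the sample size $n$ exceeds an explicit polynomial in $V$. If the volume is known exactly, the corresponding rate is $\exp(-\Theta(n/V^2))$. In codimension two or more, no sample size suffices. The upper bounds are for exactly uniform, noise-free samples, and they do not bound running time.

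## 1 Introduction

A sample can reveal the topology of a manifold only under some regularity assumption. Niyogi, Smale and Weinberger [1] assume a lower bound on the reach $\tau$, the inverse of their condition number. When $\tau\ge1$ and the volume is at most $V$, they find the homology from $O(V\log V)$ uniform samples. Balakrishnan et al. [2, 3] showed that this order is optimal, and Attali et al. [4] found tight sampling conditions for the union of balls.

The reach is the smaller of two quantities: the least radius of curvature, and half the width of the narrowest bottleneck [5]. In this paper we keep a bound on the first and assume nothing about the second. The bounds of [1–4] then give nothing, since two sheets may be so close that no sample separates them. In this setting Aamari and Levrard [6] proved that the curvature at a point cannot be estimated. Tinarrage [7] recovers the homology of immersed manifolds, but needs sheets that meet to have different tangent spaces. Our sheets are nearly parallel.

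There is one more hypothesis in [1], that the sample is *uniform*. It is used there only to fill small balls, but it also lets us count, because a stack of $p$ sheets receives $p$ times as many points as one sheet. The sample gives only ratios of such counts. For a connected hypersurface the counts have no common factor, so the ratios determine them. Two fractions with denominators of order $V$ can differ by only $V^{-2}$, and telling them apart takes $V^4$ samples. We construct hypersurfaces that realize this obstruction, and we prove that for surfaces nothing is worse, up to a logarithm.

Several ingredients are borrowed. Describing a surface by weights on a branched surface is classical [8]. Our isotopy lemma is a variant of the fact that a cross section of a flow is determined by its cohomology class [9]. The plane curves of Section 4 are rainbow meanders [10]. The map in Lemma 7.3 is similar in spirit to the width functions of [11], and Lemma 6.1 is an Occam's razor argument [14].

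## 2 Preliminaries

Fix $d\ge2$. The letters $c,C$ denote positive constants depending only on $d$, and $V$ is always larger than such a constant. A *hypersurface* is a nonempty, compact, smooth, embedded $d$-manifold $M\subset\mathbb R^{d+1}$ without boundary. Its uniform probability measure is $\mu_M$. We consider three classes:

- $\mathcal H(V)$: hypersurfaces with principal curvatures in $[-1,1]$ and volume at most $V$;
- $\mathcal C(V)$: the connected members of $\mathcal H(V)$;
- $\mathcal E(V)$: the members of $\mathcal H(V)$ of volume exactly $V$.

For a curvature bound $1/\tau$, replace $V$ by $V/\tau^d$.

For a class $\mathcal F$, let $R_n(\mathcal F)$ be the infimum, over all estimators, of the worst-case probability over $M\in\mathcal F$ of reporting the wrong homology from $n$ independent draws from $\mu_M$.

We use the following standard consequences of the curvature bound. Around each $x\in M$, the hypersurface contains a *patch*. This is the graph $s=f(u)$ over the disc $|u|<1/4$ in $T_xM$, with $f(0)=0$, $\nabla f(0)=0$ and $\|\nabla^2f\|\le2$. We call $F=s-f(u)$ its *defining function*. Intrinsic balls of radius $\rho\le1/4$ have volume between $c\rho^d$ and $C\rho^d$. Hence $M\in\mathcal H(V)$ is covered by $CV\rho^{-d}$ of them.

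## 3 An Outline of the Main Results

We begin with the lower bounds, which are proved in Section 4.

**Proposition 3.1** *For every $n$,*
$$R_n(\mathcal C(V))\ge\tfrac14e^{-Cn/V^4},\qquad R_n(\mathcal C(V)\cap\mathcal E(V))\ge\tfrac14e^{-Cn/V^2}.$$
*The first bound holds even if one only asks for the first Betti number to within 20 percent.*

Sections 5–7 give the converse, for the finer problem of finding the isotopy class.

**Proposition 3.2** *If $M\in\mathcal C(V)$ and $n\ge CV^{1+3d/2}\log V$, an estimator finds the isotopy class of $M$ with probability at least $1-e^{-cn/V^4}$. If $M\in\mathcal E(V)$ and $n\ge CV^{1+d}\log V$, an estimator does so with probability at least $1-e^{-cn/V^2}$.*

Together they give the main theorem.

**Theorem 3.1** *In the respective ranges of $n$ in Proposition 3.2,*
$$R_n(\mathcal C(V))=e^{-\Theta(n/V^4)},\qquad R_n(\mathcal E(V))=e^{-\Theta(n/V^2)}.$$
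*For $d=2$ and $\delta\le1/8$, the least $n$ with $R_n(\mathcal C(V))\le\delta$ satisfies*
$$cV^4\log\frac1\delta\ \le\ n\ \le\ CV^4\Big(\log V+\log\frac1\delta\Big).$$

One cannot drop both connectedness and knowledge of the volume, and one cannot raise the codimension.

**Proposition 3.3** *For every $n$, $R_n(\mathcal H(V))\ge1/2$. The same holds for the analogues of $\mathcal C(V)$ and $\mathcal E(V)$ formed from $d$-dimensional submanifolds of $\mathbb R^k$, $k\ge d+2$, whose second fundamental form has norm at most 1.*

### 3.1 The Estimator

Fix a small constant $a$, and then a much smaller constant $c_0$. Put $\epsilon=c_0/V^2$ for the class $\mathcal C(V)$ and $\epsilon=c_0/V$ for $\mathcal E(V)$. Let $P$ be the first half of the sample.

1. Choose any $M_0\in\mathcal H(V)$ containing $P$. Its topology may be wrong. Let $r(z)=\operatorname{dist}(z,M_0)$, and let $\hat\nu(z)$ be a unit normal of $M_0$ at a point nearest to $z$.

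2. For $N\in\mathcal H(V)$ and $x\in N$, let $\theta_N(x)$ be the sine of the angle between $\hat\nu(x)$ and the normal line of $N$. Put
$$\Delta_N(x)=\theta_N(x)^2+\min\{1,Vr(x)\}.$$
Call $N$ *admissible* if $P\subset N$, every point of $N$ is within $a$ of $P$, and $\int\Delta_N\,d\mu_N\le\epsilon$.

3. From $P$ and $M_0$ form the functions $g_\gamma$ of Proposition 5.1. Let $\bar g_\gamma$ be their averages over the second half of the sample.

4. Report any admissible $N$ in the class with $|\int g_\gamma\,d\mu_N-\bar g_\gamma|\le\epsilon$ for all $\gamma$. If there is none, report anything.

The choices can be made universally measurable by the usual selection theorems.

## 4 The Hidden Sheets Argument

### 4.1 A Family of Hypersurfaces

Let $p>q\ge1$ be coprime. Divide the indices $1,\dots,2(p+q)$ into four consecutive *lower blocks* of sizes $p,p,q,q$, with midpoints $l_1,\dots,l_4$. Divide them also into two consecutive *upper blocks* of size $p+q$, with midpoints $u_1,u_2$.

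Let $\chi$ be smooth, equal to 0 on $[0,1/3]$ and to 1 on $[2/3,1]$, and strictly increasing in between. If $i$ lies in lower block $j$ and upper block $k$, draw the plane strand
$$x=(1-\chi(y))\,(j+\eta(i-l_j))+\chi(y)\,(k+\eta(i-u_k)),\qquad0\le y\le1.$$
For small $\eta>0$ this is strictly increasing in $i$, so the strands are disjoint.

Fix three disjoint smooth U-shaped arcs in $x\ge1$, vertical near their ends. One joins $(1,1)$ to $(2,1)$ from above. The other two join $(1,0)$ to $(2,0)$ and $(3,0)$ to $(4,0)$ from below. Close up the strands with $p+q$, $p$ and $q$ parallel copies of these arcs respectively, at spacing $\eta$.

Modulo $2(p+q)$, strand $i$ is joined to strand $1-i$ above and to strand $2p+1-i$ below. The components therefore correspond to the orbits of $i\mapsto i+2p$ on the odd residues. Since $\gcd(p,q)=1$, we have a single closed curve.

Rotating it about the $y$-axis gives a copy of $S^1\times S^{d-1}$ in $\mathbb R^{d+1}$. We make one change. Before taking the $p$ parallel copies of the first rotated lower arc, form its connected sum with a small $S^1\times S^{d-1}$, away from its boundary. The resulting hypersurface $M^\eta_{p,q}$ is a connected sum of $p+1$ copies of $S^1\times S^{d-1}$. Its first Betti number is $2(p+1)$ if $d=2$, and $p+1$ if $d\ge3$.

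As $\eta\to0$, it converges smoothly to an immersion whose image $B$ does not depend on $(p,q)$. The set $B$ is a union of eight pieces, each covered $p$, $q$, $p+q$ or $p-q$ times. Let $B^\circ$ be $B$ with the levels $y=0,\frac13,\frac23,1$ removed. This is a smooth manifold of full measure in $B$, on which the total multiplicity $w_{p,q}$ is locally constant.

The immersion has volume $A_1p+A_2q$. Lengthening the first lower arc increases only $A_1$, and lengthening the second increases only $A_2$, so we may arrange $A_1=A_2=A$. After a fixed dilation, its principal curvatures lie in $[-\frac12,\frac12]$.

Let $\mu_{p,q}$ be the probability measure on $B$ with density $w_{p,q}/(A(p+q))$. For $p/q\in[5/4,3]$, this density is bounded below and is a Lipschitz function of $p/q$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we get in this range
$$\mathrm{KL}(\mu_{p,q}\,\|\,\mu_{p',q'})\le C\,(p/q-p'/q')^2.\tag1$$

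### 4.2 Hiding the Sheets

Exact sample points on $M^\eta_{p,q}$ would betray the individual sheets. A random perturbation prevents this.

**Lemma 4.1** *Fix two pairs $(p,q)$ and $(p',q')$ as above, an integer $n$, and $\zeta>0$. There is a Markov kernel $\kappa$ with the following property for each of the two pairs. Some random member of $\mathcal E(A(p+q))$, isotopic to $M^\eta_{p,q}$, yields an $n$-sample whose law is within $\zeta$ of $(\kappa\mu_{p,q})^n$ in total variation.*

PROOF: Let $\zeta'>0$. Reserve a tiny open set $O\subset B^\circ$ on which the mean curvature is nonzero. Away from its closure, choose finitely many disjoint closed discs $D_\alpha\subset B^\circ$, with smaller closed discs $D'_\alpha$ in their interiors. Do this so that, for both measures, each $D'_\alpha$ has mass less than $\zeta'$ and their union has mass greater than $1-\zeta'$. Fix a unit normal on each disc.

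For small $\eta$, the part of $M^\eta_{p,q}$ in a thin tube over $D_\alpha$ consists of normal graphs $v_1<\dots<v_w$, where $w=w_{p,q}$. These tend to 0 in $C^2$ with $\eta$. Let $\chi_\alpha$ be a cutoff equal to 1 on $D'_\alpha$ and supported in the interior of $D_\alpha$. Take independent uniform variables $t_\alpha\in[0,1]$, and replace $v_i$ by
$$(1-\chi_\alpha)v_i+\chi_\alpha\,\eta\,\frac{i-1+t_\alpha}{w}.$$
This preserves the strict order of the graphs, and hence embeddedness and the isotopy class.

The volume tends to $A(p+q)$ as $\eta\to0$, uniformly in the $t_\alpha$. Fix a vector field supported near $O$ along which the first variation of volume is nonzero. Flowing along it for a time $o(1)$ makes the volume exact. For small $\eta$ the curvatures remain in $[-1,1]$.

Up to an error $O(n^2\zeta')+o(1)$ in total variation, a sample is now generated as follows. Draw $n$ points from $\mu_{p,q}$, which fall in distinct discs $D'_\alpha$, and lift each to a uniformly chosen sheet. The heights $\eta(i-1+t_\alpha)/w$ are then independent and uniform on $[0,\eta]$, whatever the values of $w$. Let $\kappa$ add such a height on the discs $D'_\alpha$ and do nothing elsewhere. Choose $\zeta'$ small, and then $\eta$ small. □

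PROOF OF PROPOSITION 3.1: Any test between two laws has error at least $\frac14e^{-\mathrm{KL}}$ under one of them [12, Chapter 2]. A Markov kernel does not increase KL. So when $p\ne p'$ and both ratios lie in $[5/4,3]$, Lemma 4.1 with $\zeta\to0$ and (1) show that the worst-case error is at least
$$\tfrac14\exp\big(-Cn(p/q-p'/q')^2\big).$$

For the first bound, use the Fibonacci pairs $(F_{j+1},F_j)$ and $(F_{j+2},F_{j+1})$, where $j$ is the largest index with $AF_{j+3}\le V$. The ratios differ by $1/(F_jF_{j+1})\le C/V^2$. The first Betti numbers differ by a factor greater than $3/2$, so an estimate within 20 percent would tell them apart.

For the second bound, choose a prime $\ell\in[V/2A,\,V/A]$ and enlarge $B$ by a dilation so that $A\ell=V$. Let $q=\lfloor\ell/3\rfloor$ and $p=\ell-q$. The pairs $(p,q)$ and $(p+1,q-1)$ are coprime, both give volume $V$, and their ratios differ by at most $C/V$. □

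PROOF OF PROPOSITION 3.3: The proof of Lemma 4.1 applies equally to one sphere of radius 2 and to two parallel copies of it. The limiting probability measures are now equal, which gives the first claim.

For the second, let $B\subset\mathbb R^{d+1}$ be a connected sum of two copies of $S^1\times S^{d-1}$, with unit normal $\nu$, curvatures in $[-\frac12,\frac12]$ and volume $V/2$. Let $\phi:B\to\mathbb R/2\pi\mathbb Z$ wind once across a collar of a nonseparating $(d-1)$-sphere and vanish elsewhere. Take the collar to have mass less than $\zeta'/2$. For small $\eta$,
$$\widehat B=\{x\pm\eta(\cos(\phi/2)\,\nu+\sin(\phi/2)\,e_{d+2}):x\in B\}$$
is an embedded connected double cover of $B$ that obeys the curvature bound. It is a connected sum of three copies of $S^1\times S^{d-1}$.

Off the collar, $\widehat B$ consists of two parallel sheets in $\mathbb R^{d+1}$. Randomize as in Lemma 4.1, with $O$ and the discs avoiding the collar. This makes $\widehat B$ indistinguishable from $B$, which is also connected. It also makes $\widehat B$ indistinguishable from two parallel copies of $B$, which have the same volume $V$. In both cases the homology differs. □

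## 5 The Isotopy Argument

This section is deterministic, and its constants $C$ do not depend on $c_0$.

**Proposition 5.1** *There are at most $CV$ functions $g_\gamma$, bounded by $C$ and depending only on $P$ and $M_0$, with the following property. If $N,N'$ are admissible members of the class, and $|\int g_\gamma\,d\mu_N-\int g_\gamma\,d\mu_{N'}|\le2\epsilon$ for all $\gamma$, then $N$ and $N'$ are isotopic.*

We first attach integers to $N$ that determine its isotopy class. We then express those integers as averages.

### 5.1 Intersection Numbers

Let $U=\{z:\operatorname{dist}(z,P)<20a\}$. By Lemma 7.1, normal lines of $M_0$ at points within $100a$ of each other make an angle at most $C\sqrt a$. Average the projections onto these lines with a partition of unity, and take the top eigenline. This gives a smooth line field $\xi$ on $U$, within $C\sqrt a$ of the nearby normals of $M_0$.

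Let $N$ be admissible. Every intrinsic $a$-ball in $N$ has mass at least $ca^d/V$. For small $c_0$ it therefore contains a point with $\Delta_N\le a^2$. It follows that the normal of $N$ is everywhere within $C\sqrt a$ of $\xi$.

Let $\widetilde U$ be the double cover of $U$ formed by the unit vectors of $\xi$. It carries a unit vector field $X$, which the deck transformation $\iota$ reverses. Tildes will denote preimages in $\widetilde U$.

In a lattice of closed cubes of diameter $a$, let $K$ be the union of the cubes that come within $5a$ of $P$. There are at most $CV$ of them, because $P\subset M_0$. An admissible $N$ lies in $K$, at distance more than $4a$ from $\partial K$. Co-orient $\widetilde N$ by $X$. Intersection with it defines a homomorphism
$$I_N:H_1(\widetilde K,\partial\widetilde K;\mathbb Z)\to\mathbb Z.$$

Collapse $\partial\widetilde K$ to a point, and take the fundamental cycles of a spanning forest of the resulting 1-skeleton. These give at most $CV$ generators $\gamma$, each of which uses every edge at most once.

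Call a hypersurface $N\subset\operatorname{int}K$ a *section* if it is transverse to $\xi$, and every infinite half-orbit of $X$ contained in $\widetilde K$ crosses $\widetilde N$ infinitely often.

Admissible hypersurfaces are sections. Indeed, the midpoint of an orbit segment of length $40a$ in $\widetilde K$ lies within $6a$ of a point of $P\subset N$. The defining function of the patch of $N$ at that point has absolute value at most $7a$ at the midpoint. Its derivative along the segment has absolute value at least $1/2$, so it vanishes somewhere on the segment.

Let $pN$ denote $N$ together with $p-1$ very close parallel copies. If $N$ is a section, then so is $pN$, and $I_{pN}=pI_N$.

**Lemma 5.1** *Two sections with $I_N=I_{N'}$ are isotopic.*

PROOF: Every component of $\widetilde K$ meets $\partial\widetilde K$. For $z\notin\widetilde N\cup\widetilde N'$, choose a path from $\partial\widetilde K$ to $z$. Let $H(z)$ be its intersection number with $\widetilde N$ minus its intersection number with $\widetilde N'$. By hypothesis this does not depend on the path. The function $H$ vanishes on $\partial\widetilde K$ and satisfies $H\circ\iota=-H$. It is bounded near each point of $\widetilde K$, and hence bounded.

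For $x\in\widetilde N$, let $x(t)$ be the orbit through $x$, stopped in either direction when it reaches $\partial\widetilde K$. Let $k(t)$ be the step function that rises by 1 at each crossing of $\widetilde N$ and passes from $-\frac12$ to $\frac12$ at $t=0$. Then
$$k'(t)=k(t)-H(x(t))$$
takes half-integer values and rises by 1 exactly at the crossings of $\widetilde N'$.

If the forward orbit reaches the boundary, then $k'=k>0$ there. Otherwise $k\to\infty$, and so $k'\to\infty$. In the same way $k'$ is negative somewhere. Thus $k'$ changes sign at a unique time $T(x)$. Crossings are transverse and intersection numbers are locally constant, so $T$ is smooth. Also $T(\iota x)=-T(x)$.

Put $G_s(x)=x(sT(x))$ for $0\le s\le1$. This is an immersion, since $\widetilde N$ is transverse to the flow. On each orbit, unrolled if it is periodic, $G_1$ sends the successive crossing times $t_i$ of $\widetilde N$ to successive crossing times $t_i'$ of $\widetilde N'$. Exchanging $N$ and $N'$ gives its inverse. Since $(1-s)t_i+st'_i$ is strictly increasing in $i$, every $G_s$ is injective. Finally $G_s$ commutes with $\iota$, so it descends to an isotopy from $N$ to $N'$. □

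### 5.2 Intersection Numbers as Averages

An intersection number is the flux of a vector field through $\widetilde N$. Simply replacing the normal of $N$ by $\hat\nu$ in the flux could give an error of order $\sqrt\epsilon$, which is too large. We first straighten the field so that the error becomes quadratic.

**Lemma 5.2** *For each generator $\gamma$ there is a function $g_\gamma$ with $|g_\gamma|\le C$ such that every admissible $N$ satisfies*
$$\Big|\int g_\gamma\,d\mu_N-\frac{I_N(\gamma)}{\operatorname{vol}N}\Big|\le C\epsilon.$$

PROOF: Let $\varphi$ be a smooth probability density supported in the ball of radius $a$. On the flat manifold $\widetilde U$ define
$$Y(z)=\int\varphi(z-\gamma(t))\,\dot\gamma(t)\,dt.$$
No edge is repeated, so $|Y|\le C$. The flux form $\omega$ of $Y$ is closed outside the $a$-neighborhood of $\partial\widetilde K$. By the area formula, $\int_{\widetilde N}\omega$ is the $\varphi$-average of the intersection numbers of $\widetilde N$ with the translates of $\gamma$. Each of these equals $I_N(\gamma)$.

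Lemma 7.3 provides a smooth map $\Psi$ that moves points by at most $a$. Lift it to the part of $\widetilde U$ near $\widetilde P$, and let $Z$ be the vector field whose flux form is $\Psi^*\omega$. On $\widetilde N$, the straight homotopy from the identity to $\Psi$ stays where $\omega$ is closed. Stokes' theorem gives
$$I_N(\gamma)=\int_{\widetilde N}\langle Z,\nu\rangle,$$
where $\nu$ is the unit normal on the side of $X$.

Choose the sign of $\hat\nu$ so that $\langle\hat\nu,X\rangle\ge0$. Since $\nu$ is close to $X$, we have $|\nu-\hat\nu|\le C\theta_N$. We also have $|Z|\le C$.

For a unit vector $e\perp\hat\nu$, the number $\langle Z,e\rangle$ is, up to sign, the value of $\Psi^*\omega$ on an orthonormal $d$-frame containing $\hat\nu$. So the component $Z_\perp$ orthogonal to $\hat\nu$ satisfies $|Z_\perp|\le C|D\Psi\,\hat\nu|$. By Lemma 7.3,
$$|\langle Z,\nu-\hat\nu\rangle|\le C\theta_N^2+C|D\Psi\,\hat\nu|\,\theta_N\le C(\Delta_N+\epsilon).$$

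For $x$ within $a$ of $P$, let $g_\gamma(x)$ be the sum of $\langle Z,\hat\nu\rangle$ over the two lifts of $x$. Set $g_\gamma=0$ elsewhere. Integrating the last inequality proves the lemma. □

PROOF OF PROPOSITION 5.1: Write $I,I'$ for $I_N,I_{N'}$ and $v,v'$ for the volumes. On the generators, Lemma 5.2 gives
$$|I/v-I'/v'|\le C\epsilon,\qquad |I/v|\le C.\tag2$$
In $\mathcal E(V)$ we have $v=v'=V$, so $|I-I'|\le Cc_0<1$. Hence $I=I'$, and Lemma 5.1 applies.

In $\mathcal C(V)$, (2) gives, for any two generators,
$$|I(\gamma_1)I'(\gamma_2)-I(\gamma_2)I'(\gamma_1)|\le C\epsilon vv'\le Cc_0<1.$$
These integers therefore vanish, and $I,I'$ are linearly dependent.

Now $I\neq0$, for otherwise Lemma 5.1 would make $N$ isotopic to $2N$. If $I(\gamma)\ne0$, then $|I(\gamma)|/v\ge1/V>C\epsilon$, so by (2) $I'(\gamma)$ is nonzero and has the same sign. Thus $pI=qI'$ for some positive integers $p,q$.

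By Lemma 5.1, $pN$ is isotopic to $qN'$. These have $p$ and $q$ components, so $p=q$. Hence $I=I'$, and Lemma 5.1 applies once more. □

## 6 Probability Bounds

**Proposition 6.1** *If $n\ge CV^{1+d/2}\epsilon^{-d/2}\log V$, then the true hypersurface $M$ is admissible with probability at least $1-CVe^{-cn\epsilon}$, however $M_0$ is chosen.*

The proof rests on a counting lemma.

**Lemma 6.1** *Let $0<h\le1/V$ and $u>0$. With probability at least $1-e^{-u}$, every $M_0\in\mathcal H(V)$ containing $P$ satisfies*
$$\mu_M\{r>h\}\le C(Vh^{-d/2}+u)/n.$$

PROOF: A $C^2$-bounded family of functions on a $d$-disc has an $h$-net of size $\exp(Ch^{-d/2})$ in the uniform norm [13]. The centers and frames of all possible patches that meet $M$ have an $h$-net of size $CVh^{-C}$. Since $V\le1/h$, these patches have an $h/2$-net of size $\exp(Ch^{-d/2})$ in the Hausdorff distance.

Any $M_0$ is a union of at most $CV$ patches. Replace each patch that meets $M$ by the closed $h/2$-neighborhood of its representative in the net. The union $W$ of these neighborhoods satisfies
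$$M\cap M_0\subset W\subset\{r\le h\}.$$
It belongs to a list of $\exp(CVh^{-d/2})$ sets that does not depend on the sample. A fixed set of mass less than $1-\alpha$ contains $P$ with probability at most $e^{-cn\alpha}$. A union bound finishes the proof. □

PROOF OF PROPOSITION 6.1: Cover $M$ by $CV$ intrinsic balls of radius $a/2$, each of mass at least $c/V$. As in [1, Lemma 5.1], $P$ meets them all except with probability $CVe^{-cn/V}$.

Let $t_k=2^{-k}$ for $1\le k\le J$, where $J$ is the least index with $4t_J^2\le\epsilon$. Then $J\le C\log V$. Apply Lemma 6.1 with $h=c_1t_k^2/V$ for each $k$, where $c_1$ is the constant of Lemma 7.2. By that lemma, outside an event of probability $Je^{-u}$,
$$\mu_M\{\Delta_M>2t_k^2\}\le C(V^{1+d/2}t_k^{-d}+u)/n\qquad\text{for all }k.$$
Since $\Delta_M\le2$,
$$\int\Delta_M\,d\mu_M\le\frac\epsilon2+\sum_{k=1}^J8t_k^2\,\mu_M\{\Delta_M>2t_k^2\}\le\frac\epsilon2+\frac Cn\big(V^{1+d/2}\epsilon^{1-d/2}\log V+u\big).$$
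With $u=cn\epsilon$, this is at most $\epsilon$. □

PROOF OF PROPOSITION 3.2: For the two values of $\epsilon$, the hypothesis of Proposition 6.1 is exactly the stated bound on $n$. Condition on $P$. By Hoeffding's inequality, all the $\bar g_\gamma$ are within $\epsilon$ of their means, except with probability $CVe^{-cn\epsilon^2}$.

If this happens and $M$ is admissible, then $M$ qualifies in step 4. By Proposition 5.1, every hypersurface that qualifies is isotopic to $M$. Finally, $d\ge2$ gives $n\epsilon^2\ge C\log V$, so the factor $CV$ is absorbed into the exponential. □

## 7 Curvature and Nearby Sheets

It remains to prove three geometric lemmas. The first is a standard fact about embedded hypersurfaces: nearby sheets are nearly parallel.

**Lemma 7.1** *Let $x,y\in N\in\mathcal H(V)$, let $\nu$ be a unit normal at $x$, and let $\sigma$ be the sine of the angle between the normal lines at $x$ and $y$. Then*
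$$\sigma^2\le32|x-y|,\qquad\sigma\le C\big(|x-y|+|\langle y-x,\nu\rangle|^{1/2}\big).$$

PROOF: Suppose $\rho=|x-y|<\sigma^2/32$. Take a unit speed geodesic $y(t)$ through $y$ with $\langle\dot y(0),\nu\rangle=\sigma$. For $|t|\le1/8$, the defining function $F$ of the patch at $x$ satisfies
$$|F(y(t))-t\sigma|\le\rho+t^2/2+(\rho+|t|)^2\le2\rho+3t^2.$$
So $F(y(t))$ has opposite signs at $t=\pm\sigma/8$. But its zero set is closed, and it is also open because the patch is open in $N$. This is a contradiction.

For the second inequality we may assume $\rho<1/4$. Let $x'$ be the point of the patch at $x$ that lies vertically above or below $y$. Its normal is within $C\rho$ of $\nu$, and $|x'-y|\le|\langle y-x,\nu\rangle|+\rho^2$. Apply the first inequality to $x'$ and $y$. □

The next lemma says that a hypersurface cannot cross $M_0$ at a definite angle while staying close to it, because $M_0$ has too few sheets.

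**Lemma 7.2** *There is $c_1\in(0,1)$ such that, for $M,M_0\in\mathcal H(V)$, $0<t\le1$ and $h=c_1t^2/V$,*
$$\mu_M\{\Delta_M>2t^2\}\le C\mu_M\{r>h\}.$$

PROOF: It suffices to bound the mass of $\Sigma=\{x\in M:r(x)\le h,\ \theta_M(x)>t\}$. Fix $x\in\Sigma$, and put $\sigma=\theta_M(x)$ and $\rho=\lambda\sigma$, where $\lambda$ is a small constant. Let $Q$ be the part of the patch of $M$ at $x$ that lies over the disc of radius $\rho$. Choose a unit vector $e\in T_xM$ with $\langle e,\hat\nu(x)\rangle=\sigma$.

Let $y\in M_0$ be the nearest point that defines $\hat\nu(x)$. If $y'\in M_0$ is within $h$ of $Q$, then
$$|y'-y|\le2\rho+2h,\qquad|\langle y'-y,\hat\nu(x)\rangle|\le\rho\sigma+\rho^2+2h.$$
By Lemma 7.1, the normal line at $y'$ is within $C(\sqrt\lambda+\sqrt{c_1})\sigma$ of $\hat\nu(x)$.

Cover $M_0$ by $CV$ intrinsic balls of radius $1/8$. Consider one that comes within $h$ of $Q$, and let $F$ be the defining function of the patch at its center. Its gradient is 2-Lipschitz. For small $\lambda$ and $c_1$, the preceding estimate therefore shows that $F$ has derivative at least $\sigma/2$ in absolute value along the curves of $Q$ lying over lines parallel to $e$.

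Points within $h$ of this ball have $|F|\le2h$, so they occupy volume at most $C\rho^{d-1}h/\sigma$ in $Q$. Summing over the balls,
$$\operatorname{vol}(Q\cap\{r\le h\})\le CV\rho^{d-1}h/\sigma\le C(c_1/\lambda)\rho^d.$$

Take $c_1$ much smaller than $\lambda$. Then $r>h$ on at least half of the intrinsic $\rho$-ball about $x$. By the Vitali covering lemma, some disjoint family of these balls covers $\Sigma$ when the radii are multiplied by 5. Hence $\mu_M(\Sigma)\le C\mu_M\{r>h\}$. □

The last lemma flattens a thin neighborhood of all the sheets of $M_0$ at once, with a Lipschitz constant that does not depend on their number.

**Lemma 7.3** *There is a smooth map $\Psi:\mathbb R^{d+1}\to\mathbb R^{d+1}$ with $|\Psi(z)-z|\le a$, $\|D\Psi\|\le C$ and*
$$|D\Psi(z)\,\hat\nu(z)|^2\le C\big(\epsilon+\min\{1,Vr(z)\}\big).$$

PROOF: *Sheets.* Let $R$ be a small constant; the constant $a$ is chosen much smaller than $R$. Fix $x\in M_0$. By Lemma 7.1, through each point of $M_0\cap B(x,2R)$ there passes a graph of small slope, contained in $M_0$, over the disc of radius $100R$ in $T_xM_0$.

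Two such graphs are equal or disjoint, and each has volume at least $c$. List them from bottom to top as $S_1,\dots,S_m$, where $m\le CV$. On $B(x,10R)$ their signed distance functions $s_1>\dots>s_m$, positive above, are smooth with bounded Hessians. Let $\pi_j$ be the nearest point map to $S_j$, and let $n_j=\nabla s_j$.

*Flattening one sheet.* Let $b=c_2/V$, where $c_0\ll c_2\ll a$. Put $\ell_1=b$, and on $S_j$ for $j>1$ put $\ell_j=\min\{b,s_{j-1}/2\}$. By Lemma 7.1, the gradient of $\ell_j$ along $S_j$ is at most $C\sqrt b$. Extend $\ell_j$ by composing with $\pi_j$, and define
$$\Phi_j(z)=z-\min\{(s_j(z)+\ell_j(z))_+,\,2b\}\;n_j(z).$$

Call $\{-\ell_j<s_j<2b-\ell_j\}$ the $j$-th *slab*. Below the slab, $\Phi_j$ is the identity. Above it, $\Phi_j=z-2bn_j$. Inside it, $\Phi_j=\pi_j-\ell_jn_j$, which is constant in the direction $n_j$.

Inside the slab, the derivative of $\Phi_j$ has a tangential part of norm at most $1+Cb$ and an orthogonal normal part of norm at most $C\sqrt b$. So $\Phi_j$ is $(1+Cb)$-Lipschitz.

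*Flattening all sheets.* On $B(x,R)$ put $\Phi=\Phi_1\circ\dots\circ\Phi_m$, so that the top sheet is treated first. This map moves points by at most $2bm\le Cc_2$, and its Lipschitz constant is at most $(1+Cb)^m\le C$. We claim that
$$|D\Phi(z)\,\hat\nu(z)|\le C\sqrt{r(z)}\quad\text{for almost every }z\text{ with }r(z)<b/3.\tag3$$

Let $S_i$ be a sheet nearest to $z$. For $j>i$ we have $s_j(z)\le-\ell_j(z)$. Indeed, $s_j\ge0$ would give $0\le s_j<s_i$, while $-\ell_j<s_j<0$ would give
$$s_i\ge s_{j-1}\ge2\ell_j-|s_j|>|s_j|.$$
Either would make $S_j$ nearer than $S_i$. So, off a null set, every $\Phi_j$ with $j>i$ is the identity near $z$.

If $s_i>-\ell_i$, then $z$ lies in slab $i$. If $s_i<-\ell_i$, then $\Phi_i$ is also the identity near $z$, and $\ell_i<r<b$. In that case $i>1$ and
$$0<s_{i-1}(z)\le r+2\ell_i<3r<b,$$
so $z$ lies in slab $i-1$.

In both cases the first map that moves $z$ is constant in a direction normal to $M_0$ at a point within $3r$ of $z$. By Lemma 7.1, that direction is within $C\sqrt r$ of $\pm\hat\nu(z)$. This proves (3).

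*Patching.* Take a periodic smooth partition of unity $\{\psi_\alpha\}$, with $\psi_\alpha$ supported in $B(z_\alpha,a/4)$. If $B(z_\alpha,a)$ meets $M_0$, let $\Phi^\alpha$ be the map above for some $x$ in the intersection. Otherwise let $\Phi^\alpha$ be the identity.

Put $\psi'_\alpha=\psi_\alpha\circ\Phi^\alpha$ on $B(z_\alpha,a/2)$, and $\psi'_\alpha=0$ elsewhere. For small $c_2$, these functions are $C$-Lipschitz and their sum is at least $1/2$. The map
$$\Psi_0=\sum\psi'_\alpha z_\alpha\Big/\sum\psi'_\alpha$$
is then $C$-Lipschitz and moves points by at most $a/2$. It satisfies (3), because each $\psi'_\alpha$ does.

Let $\Psi$ be the mollification of $\Psi_0$ at scale $\epsilon$; note that $\epsilon\le b/20$. By Lemma 7.1, the line of $\hat\nu$ varies by at most $C\sqrt{r(z)+\epsilon}$ on $B(z,\epsilon)$. Hence $|D\Psi\,\hat\nu|^2\le C(r+\epsilon)$ wherever $r\le b/4$. Wherever $r>b/4$ we have $Vr>c_2/4$, and the required bound follows from $\|D\Psi\|\le C$. □

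**Remark 1** Uniformity matters here in a way that it does not in [1]. The two Fibonacci measures of Section 4 have densities whose ratio is $1+O(V^{-2})$. If the sampling density may differ from uniform by such a factor, either measure can imitate the other, and no sample size suffices for $\mathcal C(V)$.

**Remark 2** Theorem 3.1 gives the rate of decay of the error in every dimension $d\ge2$. At a fixed confidence level, it determines the sample size only for $\mathcal C(V)$ with $d=2$, and there only up to a factor $\log V$. The exponent at fixed confidence remains open for $d\ge3$ and for known volume.

**Remark 3** Steps 1 and 4 of the estimator are searches over hypersurfaces. We do not know whether an efficient algorithm attains the same sample size.
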